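\documentclass[12pt]{article}
\usepackage[a4paper,margin=24mm]{geometry}
\usepackage{amsmath,amssymb,booktabs}

\newcommand{\E}{\mathbb{E}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\myS}{{\rm S}}
\newcommand{\dH}{d_{\rm H}}
\newcommand{\dS}{d_{\myS}}
\newcommand{\dL}{d_{\rm LogS}}
\newcommand{\tL}{\tau^{\rm LogS}}
\newcommand{\fMP}{\hat f_m^{\rm MP}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\stmt}[2]{\par\medskip\noindent{\bf #1.} {\em #2}\par\medskip}

\title{Optimal Thinning of Mixture Forecasts\\ in Hellinger Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Bayesian forecast is often stored as a mixture of thousands of conditional densities, one for each Markov chain Monte Carlo (MCMC) draw. We ask how many draws must be kept if they can be selected and reweighted. For an arbitrary family of conditional densities, we determine the worst-case squared Hellinger error of the best $k$ draws, up to universal constant factors in the error and in $k$. It is given by an eigenvalue problem for mixtures with $k$ components. No condition on smoothness, dimension, likelihood ratios or mixing is needed. As a consequence, if some density estimator attains squared Hellinger risk $\varepsilon$ from $n$ independent predictive draws, uniformly over the mixtures of the model, then ${\cal O}(1+n\varepsilon)$ reweighted parameter draws from any MCMC run reproduce its forecast with error ${\cal O}(\varepsilon)$. For models with polynomial covering numbers a converse holds up to a logarithmic factor. The upper bounds carry over to every bounded proper scoring rule that is convex in the forecast. Under the logarithmic score we determine the error up to a logarithmic factor, and an additional tail term is unavoidable.
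\end{abstract}

\section{Introduction}

Bayesian forecasts account for parameter uncertainty by averaging conditional predictive densities $f_\theta$ over the posterior distribution. The average, $f_0$, is rarely available in closed form. Given Markov chain Monte Carlo (MCMC) draws $\theta_1,\dots,\theta_m$, a standard substitute is the {\em mixture-of-parameters}\/ estimator
\begin{equation}\label{eq:MP}
\fMP(y)=\frac1m\sum_{i=1}^m f_{\theta_i}(y).
\end{equation}
The main alternative is {\em sample-based}: one simulates outcomes from $f_0$ and applies a density estimator to them.

Kr\"uger et al.\ (2021) compare these approaches under proper scoring rules and recommend \eqref{eq:MP}. In their simulations, 50 parameter draws give a smaller median logarithmic score divergence than a kernel estimate from 20\,000 simulated outcomes. They also point out that storage and post-processing costs can make a small sample desirable, and they examine the usual remedy of keeping draws at regular intervals. Such thinning pays no attention to which draws matter for the forecast.

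The present paper allows the retained draws to be selected and reweighted, and addresses three questions. First, how accurately can $k$ draws reproduce the forecast of a run of any length? Second, how does this accuracy relate to that of sample-based methods? Third, what follows for proper scoring rules?

Theorem 1 answers the first question for every model, in squared Hellinger distance and up to universal constants. If some run, however long, resists thinning to a large constant multiple of $k$ draws, then the model contains a mixture of just $k$ components whose weights all have separate, measurable effects on the density. Conversely, such a mixture yields a run that resists thinning to a small multiple of $k$ draws. Theorem 2 turns this into an exchange rate between the two approaches: {\em an accuracy $\varepsilon$ that some sample-based method guarantees with $n$ outcomes is attained, up to a universal factor, by ${\cal O}(1+n\varepsilon)$ selected and reweighted parameter draws.}

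Earlier results are of three kinds. Random or greedy selection gives errors of order $1/k$ under conditions on likelihood ratios (Li and Barron, 1999). For normal components, moment matching gives much faster rates (Ghosal and van der Vaart, 2001), and Ma et al.\ (2025) obtain matching lower bounds for classes of normal location mixtures. Finally, there is a rich theory for errors measured in a fixed Hilbert norm, which covers the continuous ranked probability score (CRPS) and other kernel scores. It includes Stein thinning (Riabiz et al., 2022), positively weighted quadrature (Hayakawa et al., 2022), kernel thinning (Dwivedi and Mackey, 2024) and low-rank thinning (Carrell et al., 2025). Closest in spirit to Theorem 2, Siegel and Xu (2022) derive sparse approximations with signed coefficients from entropy bounds in Hilbert space.

The Hellinger distance and the logarithmic score measure errors relative to the density itself, and Section \ref{sec:examples} shows that the associated Hilbert norm can overstate the thinning error without bound. We are not aware of an earlier two-sided result for general models. Theorem 2 also reverses a familiar argument, in which finite mixture approximations are built for a particular kernel and then used to bound estimation risk (Ghosal and van der Vaart, 2001; see also Polyanskiy and Wu, 2020). It shows that a small risk always entails such approximations.

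Section \ref{sec:setup} fixes notation, Section \ref{sec:results} states the results, Section \ref{sec:examples} gives examples, and Section \ref{sec:discussion} discusses limitations. Proofs are in Appendices \ref{app:upper} to \ref{app:scores}.

\section{Formal setting}\label{sec:setup}

A {\em model}\/ is any family $\{f_\theta:\theta\in\Theta\}$ of probability densities with respect to a common $\sigma$-finite measure, which we omit from integrals. The outcome may be discrete or multivariate. A {\em mixture}\/ is a finite combination $f=\sum_{i=1}^m w_if_{\theta_i}$ with positive weights that sum to one. We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$, and we set $0/0=0$.

\subsection{Score divergences and the Hellinger distance}

For a negatively oriented scoring rule $\myS$, let $\myS(g,f)$ be the expected score of the forecast $g$ when the outcome has density $f$. The rule is proper if $\dS(g,f)=\myS(g,f)-\myS(f,f)$ is always nonnegative (Gneiting and Raftery, 2007). The logarithmic score has divergence $\dL(g,f)=\int f\log(f/g)$. We work mainly with
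\[
\dH^2(g,f)=\int\bigl(\sqrt g-\sqrt f\bigr)^2,
\]
which satisfies
\[
\frac17\int f\,\min\{(\log g-\log f)^2,1\}\;\le\;\dH^2(g,f)\;\le\;\dL(g,f).
\]
Thus two forecasts at a small Hellinger distance receive nearly the same logarithmic score, except at outcomes of small probability.

\subsection{Thinning}

A {\em $k$-thinning}\/ of a mixture $f=\sum_iw_if_{\theta_i}$ is a density $\tilde f=\sum_i\tilde w_if_{\theta_i}$ whose weights are nonnegative and sum to one, with at most $k$ of them nonzero. The {\em thinning error}\/ of the model is
\[
\tau_k=\sup_f\,\min_{\tilde f}\,\dH^2(\tilde f,f),
\]
where $f$ ranges over the mixtures of all sizes and $\tilde f$ over the $k$-thinnings of $f$. Since draws may repeat, the supremum is unchanged if $f$ is restricted to the form \eqref{eq:MP}. We define $\tL_k$ in the same way, with the infimum of $\dL(\tilde f,f)$.

These quantities do not involve the sampler. Whatever the chain, its best $k$-thinning obeys $|\dH(\tilde f,f_0)-\dH(\fMP,f_0)|\le\sqrt{\tau_k}$. In particular, if $\tau_k=o(1/m)$ then the effect of thinning is negligible beside a Monte Carlo error of the usual order.

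\subsection{Sample-based approximations}

The best accuracy that a sample-based method can guarantee is the minimax risk
\[
R_n=\inf_{\hat f}\,\sup_f\,\E\,\dH^2(\hat f,f).
\]
Here $f$ ranges over the mixtures, and $\hat f$ is any density estimator based on $n$ independent draws from $f$. The estimator may use full knowledge of the model. A uniform bound on the expected logarithmic score divergence of any one method is also a bound on $R_n$.

\section{Main results}\label{sec:results}

\subsection{The order of the thinning error}

With a mixture $f=\sum_{i=1}^kw_if_{\theta_i}$ we associate the $k\times k$ matrix
\begin{equation}\label{eq:G}
G_{ij}=w_iw_j\int\frac{f_{\theta_i}f_{\theta_j}}{f}.
\end{equation}
It is the second moment matrix of the probabilities $w_if_{\theta_i}(Y)/f(Y)$ with which an outcome $Y\sim f$ is attributed to the components. Equivalently, $G-ww^\top$ is the Fisher information for the logarithms of the weights. Define
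\[
\kappa_k=k\,\sup\lambda_{\min}(G),
\]
where $\lambda_{\min}$ is the smallest eigenvalue and the supremum runs over the mixtures with $k$ components.

\stmt{Theorem 1 (order of the thinning error)}{There is a universal integer $C$ such that, for every model and every $k\ge1$,
\[
\tau_{Ck}\le C\kappa_k\qquad\text{and}\qquad\kappa_{Ck}\le C\tau_k .
\]}

The quantity $\tau_k$ refers to runs of unlimited length, whereas $\kappa_k$ refers to $k$ densities at a time. No factor depending on the run length separates the two.

The proof of the first inequality constructs the thinning from the $m$ conditional densities and one tolerance parameter. Each density is split into a spike, where it is large relative to the mixture, and a bounded remainder. Spikes are controlled in $L^1$ and remainders in $L^2$. If either part called for too many draws, a random subsample would contain a mixture that violates the definition of $\kappa_k$.

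\subsection{Comparison with sample-based approximations}

\stmt{Theorem 2 (thinning and minimax estimation)}{There is a universal constant $C$ such that the following hold for every model and every $n\ge1$.
\begin{itemize}
\item[(a)] If $R_n\le\varepsilon$, then every mixture $f$ has a thinning $\tilde f$ with at most $C(1+n\varepsilon)$ components and $\dH^2(\tilde f,f)\le C\varepsilon$.
\item[(b)] Let $\rho_n=\inf_{k\ge1}(\tau_k+k/n)$. If every $f_\theta$ lies within squared Hellinger distance $1/n$ of one of $N_n$ densities of the model, then
\[
\frac{\rho_n}{C}-\frac1n\;\le\;R_n\;\le\;C\rho_n\log(2nN_n).
\]
The first inequality does not require the covering condition.
\end{itemize}}

Table \ref{tab:rates} lists two consequences of part (a). For part (b), note that $N_n$ grows polynomially if $\Theta$ is a bounded subset of a Euclidean space and $\theta\mapsto f_\theta$ is H\"older continuous in $\dH$. For every such model, the sequence $\kappa_k$ determines the minimax rate of mixture density estimation up to a factor $\log n$ and an additive term $1/n$. In particular, the thinning error improves on the Monte Carlo rate $1/k$ by a power of $k$ if and only if $R_n$ improves on $n^{-1/2}$ by a power of $n$.

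\begin{table}[t]
\centering
\caption{Consequences of Theorem 2(a). The constants, including $c>0$, depend only on the assumed bound on $R_n$.\label{tab:rates}}
\medskip
\begin{tabular}{lll}
\toprule
Sample-based risk $R_n$ & Thinning error $\tau_k$ & Draws sufficient for $\tau_k=o(1/m)$\\
\midrule
${\cal O}(n^{-\alpha})$, $0<\alpha<1$ & ${\cal O}(k^{-\alpha/(1-\alpha)})$ & $k/m^{(1-\alpha)/\alpha}\to\infty$\\[1mm]
${\cal O}((\log n)^\beta/n)$, $\beta>0$ & ${\cal O}(\exp(-ck^{1/\beta}))$ & ${\cal O}((\log m)^\beta)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Logarithmic score}

The logarithmic score also penalizes outcomes that no retained draw covers. To measure this, let
\[
\gamma_k(\delta)=\sup_f\,\min_{1\le|I|\le k}\int f\,\log^+\frac{\delta f}{\max_{i\in I}f_{\theta_i}},
\]
where $f$ ranges over the mixtures and $I$ over subsets of the components of $f$.

\stmt{Theorem 3 (thinning under the logarithmic score)}{For every model, every $k\ge1$ and every $\delta\in(0,1/e]$,
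\[
\tL_k\ge\max\{\tau_k,\gamma_k(\delta)\}
\qquad\text{and}\qquad
\tL_{2k}\lesssim(\tau_k+\delta)\log\frac k\delta+\gamma_k(\delta).
\]}

When $0<\tau_k\le1/e$, the choice $\delta=\tau_k$ makes the two bounds agree up to the factor $\log(k/\tau_k)$ and the doubling of $k$. The tail term is harmless under the following condition, of a type used by Wong and Shen (1995).
\begin{itemize}
\item[(T)] There are $\alpha\in(0,1]$ and $B<\infty$ such that $\int f_\theta(f_\theta/f_{\theta'})^\alpha\le B$ for all $\theta,\theta'\in\Theta$.
\end{itemize}
Condition (T) holds for normal components whose means and log variances lie in a bounded set. By convexity and $\log^+x\le x^\alpha/\alpha$, it gives $\gamma_k(\delta)\le B\delta^\alpha/\alpha$. Taking $\delta=\varepsilon^{1/\alpha}$ for a positive $\varepsilon\in[\tau_k,1/e]$, we obtain
\[
\tL_{2k}\lesssim\frac\varepsilon\alpha\Bigl(\log\frac k\varepsilon+B\Bigr).
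\]

\subsection{Convex scoring rules}

A scoring rule is {\em convex}\/ if $\myS(g,f)$ is convex in the forecast $g$ for every $f$. By Jensen's inequality, Rao--Blackwellization cannot increase the expected score under such a rule, as in Theorem 4 of Kr\"uger et al.\ (2021) for the CRPS.

\stmt{Theorem 4 (bounded convex proper scoring rules)}{Let $\myS$ be proper and convex on the class of all densities, with values in $[0,1]$. Then $\dS(g,f)\lesssim\dH^2(g,f)$ for all densities $f$ and $g$.}

Hence one and the same thinned sample satisfies the upper bounds of Theorems 1 and 2(a) under all these rules. After rescaling they include the Brier score, kernel scores with bounded kernels, and the CRPS on a bounded interval. Painsky and Wornell (2020) obtain related bounds in terms of $\dL$, for binary outcomes and for separable Bregman divergences. For a particular rule, a thinning tailored to that rule may be more accurate.

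\section{Examples}\label{sec:examples}

\subsection{Categorical outcomes}

Let the model consist of the point masses on $d$ categories. Relative frequencies give $R_n\le d/n$. A thinning of the uniform mixture to $k\le d/2$ draws misses half of its mass, so $\tau_k\ge1/2$. The order $n\varepsilon$ in Theorem 2(a) therefore cannot be reduced.

\subsection{Rare events specific to a draw}\label{sec:private}

Let $f_\theta=(1-\eta)g+\eta e_\theta$ for $\theta=1,2,\dots$, where the densities $g,e_1,e_2,\dots$ have disjoint supports and $0<\eta<1$. Then $\eta\le\tau_k\le2\eta$ for all $k$. However, if $f$ is the uniform mixture of $m$ components, every $k$-thinning has
\[
\int\frac{(\tilde f-f)^2}{f}\ge\eta\Bigl(\frac mk-1\Bigr).
\]
An argument confined to this Hilbert norm thus cannot give Theorem 1. Moreover $\gamma_k(\delta)=\infty$, so the tail term in Theorem 3 cannot be omitted.

\subsection{Conditional densities with bounded Fisher information}

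Suppose that the outcome lies in $[0,1]$, and that each $\sqrt{f_\theta}$ is absolutely continuous with $\int\{(\sqrt{f_\theta})'\}^2\le J$. The parameter may have any dimension and may enter in any way. Mixtures inherit the bound, because $\sqrt f$ is the Euclidean norm of the vector $(\sqrt{w_if_{\theta_i}})_i$. By the Poincar\'e inequality, a histogram with $b$ equal bins has risk $\lesssim J/b^2+b/n$. Hence $R_n={\cal O}(n^{-2/3})$, and Theorem 2 gives
\[
\tau_k={\cal O}(k^{-2}).
\]
Any number of retained draws that grows faster than $\sqrt m$ thus gives an error $o(1/m)$. For large $J$ the exponent is optimal over this class of models. To see this, use the model of Section \ref{sec:private} with $2k$ smooth bumps of width $1/(4k)$ and $\eta$ of order $k^{-2}$.

\section{Discussion}\label{sec:discussion}

We have determined, for every model with conditional densities, how well a small reweighted subset of MCMC output can reproduce the mixture-of-parameters forecast in Hellinger distance. For models with polynomial covering numbers, this problem and minimax estimation of the mixture density have the same difficulty, in the sense of Theorem 2(b). The results add an argument for storing parameter draws: whenever a sample-based method is uniformly accurate, a much smaller number of well-chosen parameter draws is comparably accurate.

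There are several limitations. The lower bounds concern the least favorable run, and a particular posterior may be easier to thin. The retained draws carry unequal weights. The constants in our proofs are far too large to guide the choice of $k$, although the error of any proposed thinning can be evaluated directly from the output. Finally, under the logarithmic score our bounds leave a logarithmic gap, which we have not closed.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Bansal, N. (2019). On a generalization of iterated and randomized rounding. {\em Proc. 51st ACM Symp. Theory Comput.}
\item Birg\'e, L. (2006). Model selection via testing: An alternative to (penalized) maximum likelihood estimators. {\em Ann. Inst. H. Poincar\'e Probab. Statist.}, 42, 273--325.
\item Bourgain, J. and Tzafriri, L. (1987). Invertibility of `large' submatrices with applications to the geometry of Banach spaces and harmonic analysis. {\em Israel J. Math.}, 57, 137--224.
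\item Carrell, A.~M., Gong, A., Shetty, A., Dwivedi, R. and Mackey, L. (2025). Low-rank thinning. {\em Proc. 42nd Int. Conf. Mach. Learn.}
\item Cohen, M.~B. and Peng, R. (2015). $\ell_p$ row sampling by Lewis weights. {\em Proc. 47th ACM Symp. Theory Comput.}
\item Dwivedi, R. and Mackey, L. (2024). Kernel thinning. {\em J. Mach. Learn. Res.}, 25.
\item Ghosal, S. and van der Vaart, A.~W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. {\em Ann. Statist.}, 29, 1233--1263.
\item Gneiting, T. and Raftery, A.~E. (2007). Strictly proper scoring rules, prediction, and estimation. {\em J. Amer. Statist. Assoc.}, 102, 359--378.
\item Hayakawa, S., Oberhauser, H. and Lyons, T. (2022). Positively weighted kernel quadrature via subsampling. {\em Adv. Neural Inf. Process. Syst.}, 35.
\item Kr\"uger, F., Lerch, S., Thorarinsdottir, T. and Gneiting, T. (2021). Predictive inference based on Markov chain Monte Carlo output. {\em Int. Stat. Rev.}, 89, 274--301. arXiv:1608.06802.
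\item Lewis, D.~R. (1978). Finite dimensional subspaces of $L_p$. {\em Studia Math.}, 63, 207--212.
\item Li, J.~Q. and Barron, A.~R. (1999). Mixture density estimation. {\em Adv. Neural Inf. Process. Syst.}, 12.
\item Ma, Y., Wu, Y. and Yang, P. (2025). On the best approximation by finite Gaussian mixtures. {\em IEEE Trans. Inform. Theory}, 71.
\item Painsky, A. and Wornell, G.~W. (2020). Bregman divergence bounds and universality properties of the logarithmic loss. {\em IEEE Trans. Inform. Theory}, 66, 1658--1673.
\item Polyanskiy, Y. and Wu, Y. (2020). Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244.
\item Riabiz, M., Chen, W.~Y., Cockayne, J., Swietach, P., Niederer, S.~A., Mackey, L. and Oates, C.~J. (2022). Optimal thinning of MCMC output. {\em J. R. Stat. Soc. Ser. B}, 84, 1059--1081.
\item Siegel, J.~W. and Xu, J. (2022). Optimal convergence rates for the orthogonal greedy algorithm. {\em IEEE Trans. Inform. Theory}, 68, 3354--3361.
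\item Spencer, J. (1985). Six standard deviations suffice. {\em Trans. Amer. Math. Soc.}, 289, 679--706.
\item Spielman, D.~A. and Srivastava, N. (2012). An elementary proof of the restricted invertibility theorem. {\em Israel J. Math.}, 190, 83--91.
\item Wong, W.~H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. {\em Ann. Statist.}, 23, 339--362.
\end{list}}

\appendix

\section{Construction of the thinned sample}\label{app:upper}

\subsection*{Two lemmas}

For finitely many positive multiples $u_i$ of model densities, with sum $u$, let $G(u)$ be the matrix with quadratic form $\int(\sum_ix_iu_i)^2/u$. If $\int u=1$, this is \eqref{eq:G}.

\stmt{Lemma 1}{If $G(u)$ has a principal submatrix of order $n\ge k$ with smallest eigenvalue $\lambda$, then $\lambda\le(\kappa_k/n)\int u$. In particular, $\kappa_k$ is nonincreasing in $k$.}

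\noindent{\em Proof.} Among the $n$ functions concerned, keep the $k$ of smallest integral. Their total integral is $M\le(k/n)\int u$. Passing to a further submatrix and deleting the other terms from the denominator can only raise the smallest eigenvalue. As $G$ is homogeneous of degree one, $\lambda\le M\kappa_k/k$. \hfill$\Box$

\medskip
We use the restricted invertibility theorem of Bourgain and Tzafriri (1987) in the following form, which is a special case of the main theorem of Spielman and Srivastava (2012). {\em An $N\times N$ orthogonal projection matrix of rank $d\ge4$ has a principal submatrix of order $\lfloor d/4\rfloor$ whose smallest eigenvalue is at least $d/(4N)$.}

For the rest of this appendix, fix $k$, a number $s>\kappa_k/k$, and a mixture $f=\sum_{i=1}^mg_i$, where $g_i=w_if_{\theta_i}$. A {\em subsample with probabilities}\/ $p_i\in(0,1]$ is a random set $I$ that contains each $i$ independently with probability $p_i$. For such a subsample we write
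\[
u_i=g_i/p_i,\qquad u=\sum_{i\in I}u_i,
\]
so that $\E u=f$. Let $\|\cdot\|_F$ denote the Frobenius norm.

\stmt{Lemma 2}{For a subsample $I$, let $\varphi_i$, $i\in I$, be bounded functions, which may depend on $I$. Let $W$ be the matrix with entries $W_{ij}=\int\varphi_iu_j$, $i,j\in I$, and let $D=\E\tr W$. If
\begin{equation}\label{eq:cert}
\E\Bigl[\,|I|+\|W\|_F^2+s\sum_{i\in I}\int\varphi_i^2u\Bigr]\le35\,D,
\end{equation}
then $D\lesssim k$.}

\noindent{\em Proof.} Note that $D>0$, and put $b=37$. Adding $\E[D\int u+D]=2D$ to \eqref{eq:cert} shows that there is a realization of $I$ for which, with $T=\tr W$,
\begin{equation}\label{eq:real}
|I|+\|W\|_F^2+s\sum_{i\in I}\int\varphi_i^2u+D\int u+D\le bT.
\end{equation}
Fix this realization. The singular values of $W$ sum to at least $T$, and those below $1/(2b)$ sum to at most $T/2$. By the Cauchy--Schwarz inequality and $\|W\|_F^2\le bT$, at least $T/(4b)$ of them are $1/(2b)$ or larger.

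Define linear maps $\Phi,U:\real^I\to L^2(u)$ by $\Phi x=\sum_ix_i\varphi_i$ and $Ux=\sum_ix_iu_i/u$. Then $W=\Phi^*U$ and $U^*U=G(u)$. Since $\|\Phi\|_F^2\le bT/s$, at most $T/(8b)$ squared singular values of $\Phi$ exceed $8b^2/s$. The singular value inequality $\sigma_{i+j-1}(\Phi^*U)\le\sigma_i(\Phi)\sigma_j(U)$ now shows that $G(u)$ has $d\ge T/(8b)$ eigenvalues of size at least $s/(32b^4)$. Hence $G(u)\succeq s\Pi/(32b^4)$ for an orthogonal projection $\Pi$ of rank $d$.

If $d<4k$, then $D\le bT\le32b^2k$. Otherwise let $n=\lfloor d/4\rfloor$, so that $n\ge k$ and $n\ge T/(64b)$. As $d/(4|I|)\ge1/(32b^2)$, restricted invertibility gives a principal submatrix of $G(u)$ of order $n$ with smallest eigenvalue at least $s/(2^{10}b^6)$. By Lemma 1 and \eqref{eq:real},
\[
\frac{s}{2^{10}b^6}\le\frac{\kappa_k}{n}\int u\le sk\cdot\frac{64b}{T}\cdot\frac{bT}{D},
\]
whence $D\le2^{16}b^8k$. \hfill$\Box$

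\subsection*{Proof of the first inequality in Theorem 1}

{\em Step 1: Spikes.} The function $q\mapsto\int(g_i/q-f)_+$ is continuous on $(0,1]$, vanishes at $q=1$, and tends to infinity as $q\to0$. Choose $q_i\in(0,1)$ with
\begin{equation}\label{eq:q}
\int(g_i/q_i-f)_+=s,
\end{equation}
and put $Q=\sum_iq_i$. We claim that $Q\lesssim k$.

Take a subsample with probabilities $q_i$. Let $B_i=\{u_i>f\}$, so that $\int_{B_i}u_i=s+\int_{B_i}f$, and put $\varphi_i=\ind_{B_i}/\int_{B_i}u$ for $i\in I$. The rows of $W$ are probability vectors, so $\|W\|_F^2\le|I|$. Also $s\int\varphi_i^2u\le1$. The left-hand side of \eqref{eq:cert} is therefore at most $3Q$. By independence and Jensen's inequality,
\[
\E(W_{ii}\mid i\in I)\ge\frac{\int_{B_i}u_i}{\int_{B_i}u_i+\int_{B_i}f}\ge\frac12 .
\]
Thus $\E\tr W\ge Q/2$, and Lemma 2 proves the claim.

Let $E_i=\{g_i>2q_if\}$. On this set $g_i/q_i-f$ exceeds both $f$ and $g_i/(2q_i)$, so \eqref{eq:q} gives
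\begin{equation}\label{eq:E}
\int_{E_i}f\le s,\qquad\int_{E_i}g_i\le2sq_i .
\end{equation}

\medskip\noindent
{\em Step 2: Bounded remainders.} We use a regularized form of the change of density of Lewis (1978); see also Cohen and Peng (2015). Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(f)$, and put $z_i=(g_i/f)\ind_{E_i^c}$. On the span of the $z_i$, define the operator $A=\sum_iz_i\otimes z_i/p_i$. Choose $p\in\prod_i[q_i,1]$ to minimize
\[
\log\det(A+s)+\sum_ip_i .
\]
With $v_i=z_i/p_i$ we have
\begin{equation}\label{eq:v}
A=\sum_ip_i\,v_i\otimes v_i,\qquad0\le v_i\le2,\qquad\sum_ip_iv_i\le1 .
\end{equation}
Let $\psi_i=(A+s)^{-1}v_i$ and $\ell_i=\langle\psi_i,v_i\rangle$. The partial derivative of the objective in $p_i$ is $1-\ell_i$. Since $A\succeq p_i\,v_i\otimes v_i$, we have $p_i\ell_i<1$, so the minimum cannot have $p_i=1$. Hence $\ell_i\le1$ for all $i$, with equality if $p_i>q_i$. Therefore
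\begin{equation}\label{eq:D}
\sum_ip_i\le Q+D,\qquad\text{where}\quad D=\sum_ip_i\ell_i=\tr\{A(A+s)^{-1}\}.
\end{equation}

We claim that $D\lesssim k$. By Step 1 we may assume $D>Q$. Take a subsample with probabilities $p_i$, so that $\E|I|\le2D$, and put $\varphi_i=\psi_i\ind_{E_i^c}$. Note that
\begin{equation}\label{eq:psi}
\sum_ip_i\|\psi_i\|^2=\tr\{A(A+s)^{-2}\}\le D/s.
\end{equation}
Outside $E_i$ we have $u_i\le2f$, and hence $\E(u\mid i\in I)\le3f$. It follows that
\begin{equation}\label{eq:phi}
s\,\E\sum_{i\in I}\int\varphi_i^2u\le3D .
\end{equation}
Since $u_j=v_jf+u_j\ind_{E_j}$, we can write $W=W^{(1)}-W^{(2)}+W^{(3)}$, where
\[
W^{(1)}_{ij}=\langle\psi_i,v_j\rangle,\qquad
W^{(2)}_{ij}=\langle\psi_i\ind_{E_i},v_j\rangle,\qquad
W^{(3)}_{ij}=\int_{E_j}\varphi_iu_j .
\]
Both $v_i$ and $\varphi_i$ vanish on $E_i$. Hence the last two matrices have zero diagonal, and $\E\tr W=D$. For the first matrix,
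\[
\E\|W^{(1)}\|_F^2\le\sum_ip_i\ell_i^2+\tr\{A^2(A+s)^{-2}\}\le2D .
\]
By the Cauchy--Schwarz inequality, \eqref{eq:E}, \eqref{eq:v} and $p_j\ge q_j$,
\[
(W^{(2)}_{ij})^2\le\langle\ind_{E_i},v_j\rangle\langle\psi_i^2,v_j\rangle\le2s\langle\psi_i^2,v_j\rangle,
\qquad
(W^{(3)}_{ij})^2\le2s\int\varphi_i^2u_j .
\]
Summing the first bound over $i\ne j$ with weights $p_ip_j$, and using \eqref{eq:v} and \eqref{eq:psi}, gives $\E\|W^{(2)}\|_F^2\le2D$. The second bound and \eqref{eq:phi} give $\E\|W^{(3)}\|_F^2\le6D$. Thus $\E\|W\|_F^2\le30D$. Condition \eqref{eq:cert} holds, and Lemma 2 proves the claim.

\medskip\noindent
{\em Step 3: Rounding.} This step is a deterministic counterpart of the rounding scheme of Bansal (2019). We keep $u_i=g_i/p_i$. Let $V$ be spanned by the eigenvectors of $A$ with eigenvalues above $s$, and let $t_i$ be the component of $v_i$ orthogonal to $V$. The trace formula in \eqref{eq:D} gives
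\[
\dim V\le2D,\qquad\sum_ip_i\|t_i\|^2\le2sD .
\]
Consider the polytope of all $x\in[0,1]^m$ such that $\sum_i(x_i-p_i)a_i=0$ for each of the four choices
\[
a_i=v_i-t_i,\qquad a_i=1,\qquad a_i=\int u_i,\qquad a_i=\int_{E_i}u_i .
\]
These are $r=\dim V+3$ scalar equations, and $p$ satisfies them. With $c_i=\|t_i\|^2+s$, let $x$ minimize
\[
\Psi(x)=\Bigl\|\sum_i(x_i-p_i)t_i\Bigr\|^2+2\sum_ic_ix_i(1-x_i)
\]
over the polytope.

Suppose that $n$ coordinates of $x$ lie strictly between 0 and 1. The vectors $y$ that are supported on these coordinates and solve the homogeneous equations form a space of dimension at least $n-r$. On this space, minimality gives $\|\sum_iy_it_i\|^2\ge2\sum_ic_iy_i^2$. So the Gram matrix of the corresponding $n$ vectors $t_i/\sqrt{c_i}$ has at least $n-r$ eigenvalues of size 2 or more. Its trace is at most $n$, whence $n\le2r$. At most $\sum_ip_i$ coordinates equal one. Thus $x$ has at most $Q+5D+6\lesssim k$ nonzero coordinates.

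By the third constraint, $\tilde f=\sum_ix_iu_i$ integrates to one, so it is a thinning of $f$. By the first, $\tilde f-f=\xi f+\zeta$, where
\[
\xi=\sum_i(x_i-p_i)t_i,\qquad\zeta=\sum_i(x_i-p_i)u_i\ind_{E_i}.
\]
Here $\|\xi\|^2\le\Psi(p)\le2\sum_ip_ic_i\lesssim sk$. The fourth constraint and \eqref{eq:E} give $\int|\zeta|\le4sQ\lesssim sk$. Finally, we have the pointwise bound
\[
\Bigl(\sqrt{\tilde f}-\sqrt f\Bigr)^2\le\min\Bigl\{|\tilde f-f|,\frac{(\tilde f-f)^2}{f}\Bigr\}\le2|\zeta|+4\xi^2f,
\]
as is seen by distinguishing whether or not $|\zeta|\ge|\xi|f$. Hence $\dH^2(\tilde f,f)\lesssim sk$. Letting $s$ decrease to $\kappa_k/k$ completes the proof. \hfill$\Box$

\section{Lower bounds and minimax estimation}\label{app:lower}

The next lemma uses the pigeonhole argument of Spencer (1985). We write $|\cdot|$ for the Euclidean norm and $|\cdot|_\infty$ for the maximum norm of a vector.

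\stmt{Lemma 3}{There is a universal constant $L$ with the following property. If a matrix $M$ has $K$ columns, at most $K+1$ rows and operator norm at most one, then there is a set $Z\subseteq\{0,1\}^K$ with at least $2^{K/20}$ elements such that $|z-z'|^2\ge K/4$ and $|M(z-z')|_\infty\le2L$ for all distinct $z,z'\in Z$.}

\noindent{\em Proof.} For $z\in\{0,1\}^K$, round the entries of $Mz/L$ towards zero. The result is an integer vector whose absolute entries sum to at most $|Mz|^2/L^2\le K/L^2$. The number of such vectors is at most $e^{K/L}(\sum_{j\in\mathbb Z}e^{-L|j|})^{K+1}$, which is below $2^{K/10}$ if $L$ is large enough. Hence at least $2^{0.9K}$ points $z$ share a rounded vector. A Hamming ball of radius $K/4$ contains at most $2^{0.82K}$ points, so a maximal separated subset of these points has the required size. \hfill$\Box$

\subsection*{Proof of the second inequality in Theorem 1}

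Let $K=Ck$, where the integer $C$ is so large that $\binom Kk2^k\le(2eC)^k<2^{K/20}$. Take a mixture $f=\sum_{i=1}^Kg_i$, with $g_i=w_if_{\theta_i}$ and $\lambda=\lambda_{\min}(G)>0$. Apply Lemma 3 to $M=\lambda G^{-1}$.

For $z\in Z$, the function $f_z=\sum_i(1+z_i)g_i$ lies between $f$ and $2f$, and it is a mixture multiplied by at most 2. So there are a set $I_z$ of $k$ indices and a nonnegative combination $\tilde f_z$ of the $g_i$, $i\in I_z$, with $\dH^2(\tilde f_z,f_z)\le2\tau_k$. By the choice of $C$, there are distinct $z,z'\in Z$ that have the same set $I_z$ and agree on it.

Put $y=z-z'$ and $\varphi=\sum_i(My)_i\,g_i/f$. Then
\[
|\varphi|\le2L,\qquad\int\varphi g_i=\lambda y_i,\qquad\int\varphi^2f=\lambda\,y^\top My\le\lambda K .
\]
Consequently $\int\varphi\tilde f_z=\int\varphi\tilde f_{z'}=0$, whereas $\int\varphi(f_z-f_{z'})=\lambda|y|^2\ge\lambda K/4$. The identity $a-b=2\sqrt a(\sqrt a-\sqrt b)-(\sqrt a-\sqrt b)^2$ and the Cauchy--Schwarz inequality give
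\[
\Bigl|\int\varphi(f_z-\tilde f_z)\Bigr|\le4\sqrt{\lambda K\tau_k}+4L\tau_k,
\]
and likewise for $z'$. Hence $\lambda K/4\le8\sqrt{\lambda K\tau_k}+8L\tau_k$, which implies $\lambda K\lesssim\tau_k$. Taking the supremum over $f$ yields $\kappa_K\lesssim\tau_k$. As both sequences are nonincreasing, a single constant serves for both inequalities of the theorem. \hfill$\Box$

\subsection*{Proof of Theorem 2}

We first show that, for a universal $c>0$,
\begin{equation}\label{eq:fano}
R_n\ge c\,\min\{\kappa_{K+1},K/n\}\qquad\text{whenever }K\ge60 .
\end{equation}
Take a mixture $f=\sum_{i=1}^{K+1}g_i$ with $\lambda=\lambda_{\min}(G)>0$. Choose a $(K+1)\times K$ matrix $M$ with columns orthogonal to the weight vector $w$ and with $M^\top GM=\lambda\,{\rm Id}$. Since $G\succeq\lambda\,{\rm Id}$, the norm of $M$ is at most one. Let $Z$ be as in Lemma 3, fix $z_0\in Z$, and put
\[
f_z=f+t\sum_i\{M(z-z_0)\}_i\,g_i,\qquad t^2=\min\Bigl\{\frac1{16L^2},\frac1{200\,n\lambda}\Bigr\}.
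\]
Each $f_z$ is a mixture between $f/2$ and $3f/2$, and $\int(f_z-f_{z'})^2/f=t^2\lambda|z-z'|^2$. Therefore $\dH^2(f_z,f_{z'})\ge t^2\lambda K/24$ for $z\ne z'$, and $n\int f_z\log(f_z/f)\le K/200$.

If $z$ is uniform on $Z$, Fano's inequality shows that any guess of $z$ from $n$ draws from $f_z$ fails with probability at least
\[
1-\frac{K/200+\log2}{(K/20)\log2}\ge\frac12 .
\]
Applying this to the $f_z$ nearest to an estimator gives $R_n\ge t^2\lambda K/192$. The supremum over $f$ yields \eqref{eq:fano}.

For part (a), let $K=60+\lceil n\varepsilon/c\rceil$. Then $cK/n>\varepsilon\ge R_n$, so \eqref{eq:fano} forces $\kappa_{K+1}\le\varepsilon/c$, and Theorem 1 applies. The case $\varepsilon=R_n$ gives the first inequality of part (b).

For the second inequality, fix $k$. Consider the mixtures of at most $k$ of the $N_n$ covering densities whose weights are multiples of $1/n$. There are at most $(2nN_n)^k$ of them. Any mixture is within squared distance $\lesssim\tau_k+k/n$ of one of them: thin it, replace its components using the joint convexity of $\dH^2$, and round the weights at a cost of at most $k/n$ in $L^1$. It remains to use the following result on estimation by testing (Birg\'e, 2006). For any finite set ${\cal C}$ of densities there is an estimator such that, for every density $f$,
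\[
\E\,\dH^2(\hat f,f)\lesssim\min_{g\in{\cal C}}\dH^2(g,f)+\frac{1+\log|{\cal C}|}{n}.
\]
Taking the infimum over $k$ completes the proof. \hfill$\Box$

\section{Score divergences}\label{app:scores}

\subsection*{Proof of Theorem 3}

We write $\dL(g,f)$ as the integral of the nonnegative function $f\log(f/g)-f+g$. This function is at least $f\log^+\{f/(eg)\}$, and a thinning $g$ with index set $I$ satisfies $g\le\max_{i\in I}f_{\theta_i}$. Together with $\dH^2\le\dL$, this proves the lower bound.

For the upper bound, fix a mixture $f$. Let $\tilde f$ be its best $k$-thinning in Hellinger distance, and let $I$ attain the minimum in the definition of $\gamma_k(\delta)$. The $2k$-thinning
\[
g=(1-\delta)\tilde f+\frac{\delta}{|I|}\sum_{i\in I}f_{\theta_i}
\]
has $\dH^2(g,f)\le\tau_k+2\delta$ by convexity. Where $f\le eg$, the integrand is $\lesssim(\sqrt f-\sqrt g)^2$. Where $f>eg$, we have $f\lesssim(\sqrt f-\sqrt g)^2$, and the integrand is at most
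\[
f\log\frac fg\le f\log\frac k{\delta^2}+f\log^+\frac{\delta f}{\max_{i\in I}f_{\theta_i}} .
\]
Integration gives the claim. \hfill$\Box$

\subsection*{Proof of Theorem 4}

We first prove the local bound
\begin{equation}\label{eq:local}
\dS(f,f+v)\le2\int v^2/f\qquad\text{if }|v|\le f/2\text{ and }\textstyle\int v=0 .
\end{equation}
The left-hand side is continuous in $v$ with respect to the $L^1$ norm, because $\myS$ is bounded and $\myS(g,g)=\inf_{g'}\myS(g',g)$. By taking conditional expectations under $f$, we may thus assume that $v/f$ is constant on the cells of a finite partition.

Let $f^{(j)}$ be the conditional densities of $f$ on the cells. For $x$ in the probability simplex, put $f_x=\sum_jx_jf^{(j)}$. Each function $\sigma_j(x)=\myS(f_x,f^{(j)})$ is convex with values in $[0,1]$, and so is locally Lipschitz in the interior. By propriety, $\sigma(x)$ is a supergradient of the concave function $H(x)=\myS(f_x,f_x)$. Hence $H$ has a locally Lipschitz gradient in the interior.

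At almost every $x$, the map $\sigma$ is differentiable, and the negative Hessian of $H$ is the symmetric form $q(y,y')=-\sum_jy'_j\,\partial_y\sigma_j(x)$ on vectors with sum zero. Put $\mu=\max_j|y_j/x_j|$. Both points $x\pm y/\mu$ lie in the simplex, so convexity gives $|\partial_y\sigma_j(x)|\le\mu$ for every $j$.

Now let $y$ be an eigenvector for the largest eigenvalue $\lambda$ of $q$ relative to the inner product $\sum_jy_jy'_j/x_j$. Let $y'$ have the entry $1$ at an index where $y_j/x_j$ is largest, the entry $-1$ at an index where it is smallest, and zeros elsewhere. As $y$ takes both signs, $\sum_jy_jy'_j/x_j\ge\mu$, while $q(y,y')\le2\mu$. Thus $\lambda\le2$, and $H(x)+2\sum_jx_j\log x_j$ is convex in the interior. It follows that $\dS(f_x,f_{x'})\le2\dL(f_x,f_{x'})$ there, which implies \eqref{eq:local}.

For arbitrary densities $f$ and $g$, let $\Delta=\myS(f,\cdot)-\myS(g,\cdot)$ be the difference of their scores as functions of the outcome, and put
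\[
\Sigma=\int\Delta\,(g-f)=\dS(f,g)+\dS(g,f).
\]
Suppose that $|v|\le\min(f,g)/2$ and $\int v=0$. Propriety and \eqref{eq:local} give
\[
\int\Delta\,(f+v)\le2\int v^2/f,\qquad-\int\Delta\,(g-v)\le2\int v^2/g .
\]
Also $\Sigma\le\int\Delta v+\int|g-f-v|$, since $|\Delta|\le1$. Combining these three inequalities, we find
\begin{equation}\label{eq:global}
\Sigma\le4\int\frac{v^2}{\min(f,g)}+2\int|g-f-v| .
\end{equation}

Let $E=\{|g-f|\le\min(f,g)/2\}$. Obtain $v$ from $(g-f)\ind_E$ by shrinking its positive or its negative part until the integral vanishes. The change in $L^1$ is $|\int_E(g-f)|\le\int_{E^c}|g-f|$. Hence \eqref{eq:global} yields
\[
\Sigma\le4\int_E\frac{(g-f)^2}{\min(f,g)}+4\int_{E^c}|g-f| .
\]
On their respective domains both integrands are $\lesssim(\sqrt g-\sqrt f)^2$, which proves the theorem. \hfill$\Box$

\end{document}
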